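# Stochastic Saddle Search Without Eigenvectors: Global Convergence and Sampling Cost Under Nondegeneracy Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saddle-search algorithms usually estimate the unstable directions and reflect the gradient in them, and their guarantees depend on how fast these directions turn. We show that this dependence can be removed. Suppose only that the Hessian eigenvalues have modulus in $[\mu,L]$ everywhere, and let $\kappa=L/\mu$. Doubling the variables turns the search into a min-max problem whose unstable space is known and whose value function satisfies a Polyak–Łojasiewicz inequality. The resulting algorithm uses two gradients per step and has no inner loop. From any initial point it converges linearly with exact gradients, and almost surely, with mean-square rate $O(1/n)$, with stochastic gradients. The constants do not depend on the dimension, the Morse index, or the regularity of the Hessian. In the same class, the reflected iteration can diverge even with exact eigenvectors. If a sample can be evaluated at several points, we attain the optimal error $(1+o(1))\sigma^2/(\mu^2n)$ uniformly over the class. If it cannot, every algorithm needs $\Omega(\sqrt\kappa\,\sigma^2/\varepsilon^2)$ samples to reach a gradient of norm $\varepsilon$, polynomially more than for convex-concave problems with a known unstable space.

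## 1. Introduction

Saddle points of an energy landscape describe transition states and organize the connections among its minima. Surface-walking methods, such as the dimer method [9, 23], the gentlest ascent dynamics [6] and the high-index saddle dynamics [21], locate them by ascending along the lowest Hessian eigenvectors and descending in the other directions. For free energies and neural network losses, only noisy derivatives are available.

Shi, Zhang and Du [18] analyzed a stochastic version of these dynamics. When the objective is strongly convex-concave with a *known* unstable space, they obtain global almost sure convergence. When the unstable space is *unknown*, they run an eigenvector search at every step and prove an $O(1/n)$ rate in a ball of radius at most $\mu/M$, where $M$ is the Lipschitz constant of the Hessian. Their global result in this case requires the Hessian to stay within distance less than $\mu$ of a fixed matrix. They leave sampling efficiency and variance reduction open. Later work treats derivative-free searches [5], anisotropic force errors [22] and degenerate saddles [15], again locally.

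Global results under a nondegeneracy condition usually rest on the merit function $\|\nabla f\|^2$. Levitt and Ortner [11] use it for the continuous saddle dynamics. It also underlies Hamiltonian gradient descent [1, 14] and damped Newton methods [16]. Its gradient contains the Hessian, so the iteration bounds for these methods grow polynomially with $M$. Li and Fukushima [12] approximate its gradient by a difference of two gradients of $f$, and let the difference length shrink.

Stochastic gradient descent on a strongly convex function needs no bound on $M$. The two numbers $\mu$ and $L$ determine a global rate. We ask whether the same holds when the eigenvalues have both signs and the unstable space rotates arbitrarily fast. The main contribution of this work is an affirmative answer, together with bounds on the sampling cost.

- **Global convergence (Theorems 3.3 and 4.3).** With noise variance $\sigma^2$, a point with $\mathbb E\|\nabla f\|^2\le\varepsilon^2$ is reached from any $x_0$ after
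$$O\Big(\kappa^2\log\Big(2+\frac{\|\nabla f(x_0)\|}{\varepsilon}\Big)+\frac{\kappa^4\sigma^2}{\varepsilon^2}\Big)$$
gradient samples.
- **Sharp sampling cost (Theorem 4.6).** If samples can be reused, the factor $\kappa^4$ improves to $1+o(1)$, which is optimal.
- **A lower bound (Theorem 4.8).** Without reuse, a factor of order at least $\sqrt\kappa$ is unavoidable.

Our merit function is the gap between $f$ and its Moreau envelope. This gap is used in bilevel optimization to encode stationarity [13]. The new observation is that it satisfies a Polyak–Łojasiewicz (PL) inequality for every uniformly nondegenerate $f$, of any index, while its smoothness depends on $L$ alone.

Section 2 gives the assumptions and a counterexample for the reflected iteration. Section 3 carries out the reduction to a known unstable space. Section 4 treats the stochastic algorithm, including local convergence to degenerate saddles. Section 5 discusses what remains open, and the Appendix proves the lower bound.

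## 2. Saddle point and saddle dynamics

Let $f:\mathbb R^d\to\mathbb R$ be $C^1$ and write $F=\nabla f$. Norms are Euclidean or spectral, and $c,C$ denote positive absolute constants. A critical point has index $k$ if its Hessian has $k$ negative eigenvalues.

**Assumption 2.1 (Nondegeneracy).** There are $0<\mu\le L$ such that
$$\mu\|x-y\|\le\|F(x)-F(y)\|\le L\|x-y\|\qquad\text{for all }x,y\in\mathbb R^d .$$

**Remark 2.2.** Suppose that $f\in C^2$ and that the eigenvalues of $\nabla^2f$ satisfy
$$-L\le\lambda_1\le\dots\le\lambda_k\le-\mu<0<\mu\le\lambda_{k+1}\le\dots\le\lambda_d\le L \tag{2.1}$$
everywhere. By Hadamard's global inverse function theorem, $F$ is a diffeomorphism of $\mathbb R^d$. The derivative of $F^{-1}$ has norm at most $1/\mu$, so Assumption 2.1 holds.

The assumption also holds if $F$ is $L$-Lipschitz and $f$ is $\mu$-strongly convex-concave for some orthogonal splitting. In that case $JF$ is $\mu$-strongly monotone for a reflection $J$. Thus it covers the objectives in all the global results of [18].

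With exact derivatives and exact unstable eigenvectors $v_1,\dots,v_k$, the discrete saddle dynamics is
$$x_{n+1}=x_n-\alpha_n\Big(I-2\sum_{i=1}^kv_i(x_n)v_i(x_n)^\top\Big)F(x_n). \tag{2.2}$$
Condition (2.1) does not make it converge.

**Proposition 2.3.** Let $\mu<1<L$ and $x_0\in\mathbb R^2\setminus\{0\}$, and let $\alpha_n>0$ satisfy $\sum\alpha_n=\infty$. There is $f\in C^\infty(\mathbb R^2)$ satisfying (2.1) with $k=1$, with its saddle point at $0$, for which the iterates (2.2) tend to infinity.

*Proof.* Put
$$S(\theta)=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix},\qquad J=S(0),\qquad q(x)=\tfrac12x^\top Jx .$$
The points $p_n=x_0\prod_{i<n}(1+\alpha_i)$ are distinct and tend to infinity. Choose disjoint balls $B(p_n,r_n)$, with $r_n\le1$, that avoid $0$. Given $\eta>0$, take a smooth function $\theta$ that vanishes on $(-\infty,1]$, equals $\pi$ for large arguments, and satisfies $|\theta'|,|\theta''|\le\eta$. Let $f=q$ outside the balls, and inside them set
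$$f(p_n+z)=q(p_n)+\langle Jp_n,z\rangle+\tfrac12z^\top S\big(\theta(\log(r_n/\|z\|))\big)z .$$

This function is smooth. Its Hessian is $S(\theta)+O(\eta)$, uniformly in $n$, so (2.1) holds for small $\eta$. At $p_n$ the gradient is $Jp_n$, and both the Hessian and the reflection in (2.2) equal $-J$. Hence (2.2) maps $p_n$ to $(1+\alpha_n)p_n=p_{n+1}$. ∎

With the same step sizes, damped Newton and gradient descent on $\frac12\|F\|^2$ produce the same divergent sequence. The Hessian at a point can be unrelated to the behavior of $f$ on the scale of one step.

## 3. Reduction to a known unstable space

Throughout this section $F$ is $L$-Lipschitz. On pairs of configurations, define
$$\Phi(x,y)=f(x)-f(y)-L\|x-y\|^2 .$$
Whatever the index of $f$, the function $\Phi$ is $L$-strongly concave in $y$. Its maximizer $Y(x)$ is the unique solution of
$$F(Y(x))=2L\,(x-Y(x)). \tag{3.1}$$
Set $\Psi(x)=\Phi(x,Y(x))$. We replace the saddle search by $\min_x\max_y\Phi(x,y)$, in which the directions of ascent and descent are known.

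**Proposition 3.1.** The map $Y$ is $2$-Lipschitz, and
$$\nabla\Psi(x)=F(x)-F(Y(x))$$
is $3L$-Lipschitz. Moreover,
$$\frac L2\|x-Y(x)\|^2\le\Psi(x)\le\frac{3L}2\|x-Y(x)\|^2,\qquad \frac{\|F(x)\|^2}{6L}\le\Psi(x)\le\frac{\|F(x)\|^2}{2L}. \tag{3.2}$$
At every $x$ such that
$$\|F(x)-F(Y(x))\|\ge\mu\|x-Y(x)\|, \tag{3.3}$$
and hence everywhere under Assumption 2.1, we have the PL inequality
$$\|\nabla\Psi(x)\|^2\ge\frac{2\mu^2}{3L}\,\Psi(x). \tag{3.4}$$

*Proof.* By (3.1), $x=Y+F(Y)/(2L)$. Therefore $\|x-x'\|\ge\frac12\|Y(x)-Y(x')\|$. Danskin's theorem and (3.1) give
$$\nabla\Psi(x)=F(x)-2L(x-Y(x))=F(x)-F(Y(x)),$$
which is $(L+2L)$-Lipschitz.

Let $w=x-Y(x)$. Expanding $f$ at $Y(x)$ and using (3.1), we find
$$\big|f(x)-f(Y(x))-2L\|w\|^2\big|\le\tfrac L2\|w\|^2 .$$
This gives the first pair of bounds in (3.2). Expanding at $x$ instead gives, for every $v$,
$$\langle F(x),v\rangle-\tfrac{3L}2\|v\|^2\le\Phi(x,x-v)\le\langle F(x),v\rangle-\tfrac L2\|v\|^2 .$$
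Maximizing over $v$ gives the second pair. Finally, (3.3) says that $\|\nabla\Psi(x)\|\ge\mu\|w\|$, and (3.4) follows from (3.2). ∎

The force difference across the dimer $(x,Y(x))$ is thus the *exact* gradient of a merit function. There is no finite-difference error to control, which is why $M$ never appears.

We need not compute $Y$. Write
$$A=\nabla_x\Phi=F(x)-2L(x-y),\qquad B=\nabla_y\Phi=-F(y)+2L(x-y),$$
and consider the descent-ascent field $h=(-A,5B)$. As in the analysis of min-max problems under PL conditions [20], we add the inner optimality gap to the value function:
$$\Gamma=\Psi(x)-\Phi(x,y),\qquad V=\Psi+\Gamma,\qquad D=\|\nabla\Psi(x)\|^2+\|B\|^2 .$$

**Proposition 3.2 (Lyapunov function).** The gradient of $V$ is $11L$-Lipschitz, and
$$\langle\nabla V,h\rangle\le-D,\qquad \|h\|^2\le30D, \tag{3.5}$$
$$\|F(x)\|^2\le6LV,\qquad \|F(y)\|^2\le10LV,\qquad \|A\|^2\le10LV. \tag{3.6}$$
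If (3.3) holds at $x$, then $D\ge\frac{2\mu^2}{3L}V$.

*Proof.* Since $V=2\Psi-f(x)+f(y)+L\|x-y\|^2$, its gradient has Lipschitz constant at most $6L+L+4L$. Write $Y=Y(x)$. Strong concavity in $y$ gives
$$\|B\|\ge L\|y-Y\|,\qquad \frac L2\|y-Y\|^2\le\Gamma\le\frac{\|B\|^2}{2L}. \tag{3.7}$$
Also $A-\nabla\Psi=2L(y-Y)$, so $\|A-\nabla\Psi\|\le2\|B\|$. From $\nabla V=(2\nabla\Psi-A,-B)$ we obtain
$$\langle\nabla V,h\rangle=\|A-\nabla\Psi\|^2-\|\nabla\Psi\|^2-5\|B\|^2\le-D .$$
Furthermore $\|A\|^2\le(\|\nabla\Psi\|+2\|B\|)^2\le5D$, which completes (3.5).

The first bound in (3.6) follows from (3.2). The other two follow from the Cauchy–Schwarz inequality and
$$\|F(y)\|\le2L\|x-Y\|+L\|y-Y\|\le\sqrt{8L\Psi}+\sqrt{2L\Gamma},$$
$$\|A\|\le L\|x-Y\|+2L\|y-Y\|\le\sqrt{2L\Psi}+\sqrt{8L\Gamma}.$$
The last assertion follows from (3.4), (3.7) and $\mu\le L$. ∎

With exact gradients there is a simpler scheme, because (3.1) gives $x$ explicitly in terms of $Y$. It moves along the difference direction of [12], with the difference parameter held fixed.

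**Theorem 3.3 (Global linear convergence).** Under Assumption 2.1, $f$ has a unique critical point $x^*$. For any $y_0$, the iteration
$$y_{n+1}=y_n-\frac1{16L}\Big[F\Big(y_n+\frac{F(y_n)}{2L}\Big)-F(y_n)\Big]$$
satisfies
$$\mu^2\|y_n-x^*\|^2\le\|F(y_n)\|^2\le3\Big(1-\frac1{96\kappa^2}\Big)^n\|F(y_0)\|^2 .$$

*Proof.* Put $x_n=y_n+F(y_n)/(2L)$, so that $y_n=Y(x_n)$. With $u=\nabla\Psi(x_n)$ and $\eta=1/(16L)$, the iteration reads $y_{n+1}-y_n=-\eta u$. Hence $x_{n+1}-x_n=-\eta u+r$ with $\|r\|\le\eta\|u\|/2$. By Proposition 3.1,
$$\Psi(x_{n+1})\le\Psi(x_n)-\Big(\frac\eta2-\frac{27L\eta^2}8\Big)\|u\|^2\le\Psi(x_n)-\frac{\|u\|^2}{64L}\le\Big(1-\frac1{96\kappa^2}\Big)\Psi(x_n).$$
By (3.1) and (3.2), $\frac{8L}3\Psi(x_n)\le\|F(y_n)\|^2\le8L\Psi(x_n)$. This gives the bound on $F(y_n)$.

The steps satisfy $\|y_{n+1}-y_n\|\le\|F(y_n)\|/(32L)$, so they are summable and $y_n$ converges to a zero $x^*$ of $F$. Assumption 2.1 gives uniqueness and the distance bound. ∎

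**Remark 3.4.** The proof works in any real Hilbert space, even when the index is infinite. Applied to $f-\langle p,\cdot\rangle$, it shows that every bi-Lipschitz gradient map on a Hilbert space is onto.

The gradient structure is essential. For the cyclic shift $P$ on $\mathbb R^d$, the field $Px-e_1$ satisfies Assumption 2.1 with $\kappa=1$. A method that starts at $0$ and stays in the span of the observed values needs $d$ evaluations to reduce its norm at all.

## 4. Stochastic algorithm with an unknown unstable space

We now observe only $g(x;\omega)=F(x)+\xi(x;\omega)$.

**Assumption 4.1 (Unbiased gradients).** There are $\sigma,\ell\ge0$ such that, for all $x$,
$$\mathbb E\,\xi(x;\omega)=0,\qquad \big(\mathbb E\|\xi(x;\omega)\|^2\big)^{1/2}\le\sigma+\ell\|x-x^*\| .$$

Bounded variance is the case $\ell=0$. We write $\chi=1+\ell^2L^2/\mu^4$.

> **Algorithm 1 (Stochastic two-point saddle search).** Choose $x_0$ and set $y_0=x_0$. For $n=0,1,\dots$, draw $\omega_n,\omega_n'$ independently of the past, and set
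> $$x_{n+1}=x_n-\alpha_n\big[g(x_n;\omega_n)-2L(x_n-y_n)\big],$$
> $$y_{n+1}=y_n-5\alpha_n\big[g(y_n;\omega'_n)-2L(x_n-y_n)\big].$$

The two samples in a step may be equal or independent. Let $\mathcal F_n$ denote the history before step $n$, and let $V_n,D_n,A_n$ be the values of $V,D,A$ at $(x_n,y_n)$.

### 4.1. Global convergence

**Proposition 4.2.** Let $F$ be $L$-Lipschitz and let Assumption 4.1 hold. Suppose that either $\ell=0$ or Assumption 2.1 holds. If $\alpha_n\le10^{-4}/(\chi L)$, then
$$\mathbb E(V_{n+1}\mid\mathcal F_n)\le V_n-\frac{\alpha_n}2D_n+286L\sigma^2\alpha_n^2 . \tag{4.1}$$

*Proof.* The step equals $\alpha_n(h+\zeta)$, where $\zeta=-(\xi(x_n;\omega_n),5\xi(y_n;\omega_n'))$ has conditional mean zero. We have
$$\mathbb E(\|\zeta\|^2\mid\mathcal F_n)\le52\sigma^2+2\ell^2\big(\|x_n-x^*\|^2+25\|y_n-x^*\|^2\big).$$
If $\ell>0$, Assumption 2.1 and Proposition 3.2 bound the last term by
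$$512\,\ell^2LV_n/\mu^2\le768(\chi-1)D_n .$$
The smoothness of $V$ and (3.5) now give
$$\mathbb E(V_{n+1}\mid\mathcal F_n)\le V_n-\alpha_nD_n+\frac{11L}2\alpha_n^2\big(768\chi D_n+52\sigma^2\big).$$
Since $4224\chi L\alpha_n\le\frac12$, this implies (4.1). ∎

**Theorem 4.3 (Global convergence).** Let Assumptions 2.1 and 4.1 hold, and let $x_0$ be arbitrary.

(a) If $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$, then $x_n$ and $y_n$ converge to $x^*$ almost surely.

(b) If
$$\alpha_n=\frac{6L}{\mu^2(n+m)},\qquad m\ge6\cdot10^4\kappa^2\chi, \tag{4.2}$$
then for all $n\ge0$,
$$\mu^2\,\mathbb E\|x_n-x^*\|^2\le\mathbb E\|F(x_n)\|^2\le\frac{12m^2\|F(x_0)\|^2}{(n+m)^2}+\frac{C\kappa^4\sigma^2}{n+m}. \tag{4.3}$$

*Proof.* Whenever $\alpha_n\le10^{-4}/(\chi L)$, Propositions 3.2 and 4.2 give
$$\mathbb E(V_{n+1}\mid\mathcal F_n)\le\Big(1-\frac{\mu^2\alpha_n}{3L}\Big)V_n+286L\sigma^2\alpha_n^2 . \tag{4.4}$$

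In case (a), this holds for all large $n$. By the Robbins–Siegmund theorem [17], almost surely $V_n$ converges and $\sum\alpha_nV_n<\infty$. Hence $V_n\to0$, and (3.6) gives the claim.

In case (b), (4.4) holds for every $n$. Put $t=n+m$, $v_n=\mathbb EV_n$ and $b=286\cdot36\,\kappa^4\sigma^2/L$. Then $v_{n+1}\le(1-2/t)v_n+b/t^2$, so
$$t(t-1)v_{n+1}\le(t-1)(t-2)v_n+b .$$
Summing, and using $(t-1)(t-2)\ge t^2/2$, we get
$$v_n\le\frac{2(m^2v_0+nb)}{(n+m)^2}. \tag{4.5}$$
Since $y_0=x_0$, we have $v_0=2\Psi(x_0)\le\|F(x_0)\|^2/L$. Now (3.6) yields (4.3). ∎

To obtain the complexity stated in the introduction, take $\ell=0$ and $m=\lceil6\cdot10^4\kappa^2\rceil$, and restart the algorithm every $4m$ steps. By (4.3), each run halves $\mathbb E\|F\|^2$, up to an additive term $C\kappa^4\sigma^2/m$. After $O(\log(2+\|F(x_0)\|/\varepsilon))$ runs,
$$\mathbb E\|F\|^2\le\varepsilon^2+C\kappa^4\sigma^2/m .$$
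One further run, of length $O(m+\kappa^4\sigma^2/\varepsilon^2)$, brings this below $\varepsilon^2$.

**Remark 4.4.** For $\ell=0$, part (a) needs no quantitative nondegeneracy. It suffices that $F$ be an $L$-Lipschitz homeomorphism of $\mathbb R^d$. Indeed, (4.1) shows that almost surely $V_n$ converges and $\liminf D_n=0$. The iterates are bounded by (3.6), so they have a limit point $(x,y)$ with $D=0$. There $y=Y(x)$ and $F(x)=F(Y(x))$. Injectivity gives $x=Y(x)$, so $V(x,y)=0$. Thus $V_n\to0$.

### 4.2. Optimal sampling cost with reusable samples

A mini-batch can be evaluated at several points. The following condition then holds whenever the sample Hessians are bounded, as they are in [18].

**Assumption 4.5 (Reusable samples).** One sample can be evaluated at three points, and for all $x,x'$,
$$\mathbb E\|\xi(x;\omega)-\xi(x';\omega)\|^2\le\ell^2\|x-x'\|^2 .$$

We use the anchored estimator that Frostig, Ge, Kakade and Sidford [8] applied to strongly convex minimization. It is available here because Assumption 2.1 is unchanged when a linear function is added to $f$.

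> **Algorithm 2 (Variance-reduced search with $n$ samples).** Let $n_1=\lceil n^{3/4}\rceil$ and $n_2=n-2n_1$. In stages 1 and 3, use (4.2) with the smallest admissible $m$, and one sample per step.
> 1. Run Algorithm 1 from $x_0$ for $n_1$ steps, obtaining $\bar x$.
> 2. Average $g(\bar x;\omega_i)$ over $n_2$ new samples, obtaining $\bar g$.
> 3. Run Algorithm 1 from $\bar x$ for $n_1$ steps with the estimator $g(x;\omega)-g(\bar x;\omega)+\bar g$. Return its last iterate $\hat x_n$.

**Theorem 4.6 (Sharp sampling cost).** Let Assumptions 2.1, 4.1 and 4.5 hold, and let $n\ge4n_1$. There is $K$, bounded by a polynomial in $\kappa$ and $\ell/\mu$ alone, such that
$$\mu\big(\mathbb E\|\hat x_n-x^*\|^2\big)^{1/2}\le\big(\mathbb E\|F(\hat x_n)\|^2\big)^{1/2}\le\frac\sigma{\sqrt n}+\frac{K(\sigma+\|F(x_0)\|)}{n^{3/4}} .$$
If $H=\nabla^2f(x^*)$ exists and $\Sigma$ is the covariance of $\xi(x^*;\omega)$, then
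$$\sqrt n\,(\hat x_n-x^*)\Rightarrow\mathcal N(0,H^{-1}\Sigma H^{-1}).$$

*Proof.* Put $S=\sigma+\|F(x_0)\|$, and allow $K$ to change from line to line. By (4.3),
$$\|F(\bar x)\|_{L^2}\le KS/\sqrt{n_1}.$$
Let $e=\bar g-F(\bar x)$, and let $e^*$ be the average of $\xi(x^*;\omega_i)$ over the samples of stage 2. These samples are independent of $\bar x$, so
$$\|e^*\|_{L^2}\le\frac\sigma{\sqrt{n_2}},\qquad \|e-e^*\|_{L^2}\le\frac{\ell\|\bar x-x^*\|_{L^2}}{\sqrt{n_2}}\le\frac{KS}{\sqrt{n_1n_2}} .$$
In particular, $\|\bar g\|_{L^2}\le KS/\sqrt{n_1}$.

Condition on the first two stages. The estimator in stage 3 is unbiased for $F+e$, which satisfies Assumption 2.1. Let $\tilde x$ be the zero of $F+e$. Then $\|\bar x-\tilde x\|\le\|\bar g\|/\mu$, and the noise at $x$ has $L^2$ norm at most
$$\ell\|x-\bar x\|\le\frac\ell\mu\|\bar g\|+\ell\|x-\tilde x\| .$$
Thus Theorem 4.3 applies, with initial gradient $\bar g$ and with $\sigma$ replaced by $\ell\|\bar g\|/\mu$. After taking expectations, it gives
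$$\|F(\hat x_n)+e\|_{L^2}\le K\|\bar g\|_{L^2}/\sqrt{n_1}\le KS/n_1 .$$
Combining these estimates,
$$\|F(\hat x_n)+e^*\|_{L^2}\le KSn^{-3/4}. \tag{4.6}$$

The first claim follows from $n_2^{-1/2}\le n^{-1/2}+4n^{-3/4}$. By (4.6) and the central limit theorem, $\sqrt nF(\hat x_n)\Rightarrow\mathcal N(0,\Sigma)$. The map $F^{-1}$ has derivative $H^{-1}$ at $0$, so the delta method gives the second claim. ∎

**Remark 4.7.** The leading constant cannot be improved, even if the unstable space is known. Take $g(x;\omega)=\mu J(x-x^*)+\omega$, where $J$ is a known reflection and $\omega\sim\mathcal N(0,\sigma^2I/d)$. Each sample amounts to one observation from $\mathcal N(x^*,\sigma^2I/(\mu^2d))$. The minimax squared error for this Gaussian mean over $\|x^*\|\le1$ is $(1-o(1))\sigma^2/(\mu^2n)$ [19, Chapter 8].

### 4.3. A lower bound without sample reuse

Suppose now that each sample can be evaluated only once. For strongly convex-concave objectives with a known unstable space, $\kappa+\sigma^2/\varepsilon^2$ samples still suffice, up to logarithmic factors, to reach a gradient of norm $\varepsilon$ [4]. Under (2.1) alone, this is impossible.

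**Theorem 4.8.** There are absolute constants $c,C>0$ with the following property. Let $\kappa=L/\mu\ge C$, $\sigma\ge C\varepsilon>0$ and
$$n\le c\sqrt\kappa\,\sigma^2/\varepsilon^2 .$$
Then there are a dimension $d$ and a distribution on pairs $(f,g)$ such that:

- $f\in C^\infty(\mathbb R^d)$ satisfies (2.1) everywhere, and $\|F(0)\|\le C\varepsilon$;
- $g$ satisfies Assumption 4.1 with $\ell=0$;
- every randomized algorithm that makes $n$ adaptive queries to $g$, each with a new sample, returns a point with $\|F\|>\varepsilon$ with probability at least $4/5$.

The proof is in the Appendix. It takes a hard nonconvex minimization problem and couples it weakly to additional unstable variables. The coupling makes the Hessian nondegenerate everywhere, and the noise conceals the coupling.

### 4.4. Local convergence and degenerate saddle points

On a landscape with many critical points, Assumption 2.1 fails. For bounded noise, the rate estimate used it only through (3.3), which holds locally in two important cases.

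**Proposition 4.9.** Let $F$ be $L$-Lipschitz, let $f\in C^2$, and let $F(x^*)=0$.

(i) If (2.1) holds on the open ball $B(x^*,\delta_0)$, then (3.3) holds on $B(x^*,\delta_0/(2\kappa))$.

(ii) Suppose that near $x^*$ the critical set is a $C^1$ manifold whose tangent space at $x^*$ is the kernel of $H=\nabla^2f(x^*)$. If the nonzero eigenvalues of $H$ have modulus at least $2\mu$, then (3.3) holds near $x^*$.

*Proof.* (i) By the local form of Hadamard's theorem [10], $F$ has a $C^1$ right inverse $G:B(0,\mu\delta_0)\to B(x^*,\delta_0)$ with $G(0)=x^*$. It is $1/\mu$-Lipschitz. The set $\{x:G(F(x))=x\}$ is nonempty, open and closed in $B(x^*,\delta_0/\kappa)$, so it is the whole ball. Hence the lower bound in Assumption 2.1 holds on that ball. It remains to note that $Y$ is $2$-Lipschitz and $Y(x^*)=x^*$.

(ii) Let $y=Y(x)$, and let $s$ be a critical point nearest to $y$. The vector $y-s$ is normal to the critical manifold at $s$. As $x\to x^*$, its component in $\ker H$ is therefore $o(\|y-s\|)$. Since
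$$F(y)=H(y-s)+o(\|y-s\|),$$
we have $\|F(y)\|\ge\mu\|y-s\|$, and the component of $F(y)$ in $\ker H$ is $o(\|F(y)\|)$. With $w=x-y=F(y)/(2L)$, it follows that
$$\|F(x)-F(y)\|=\|Hw\|+o(\|w\|)\ge(2\mu-o(1))\|w\| .\qquad∎$$

**Theorem 4.10 (Local high-probability convergence).** Let $F$ be $L$-Lipschitz with $F(x^*)=0$, and let Assumption 4.1 hold with $\ell=0$. Suppose that (3.3) holds on $U=B(x^*,\delta)$. Run Algorithm 1 with the steps (4.2) from a point with $\|x_0-x^*\|\le\delta/2$. Then the event $E=\{x_n\in U\text{ for all }n\}$ satisfies
$$\mathbb P(E)\ge1-\frac C\delta\Big(\kappa^2\|x_0-x^*\|+\frac{\kappa^4\sigma}{L\sqrt m}\Big).$$
Almost surely on $E$, the iterates $x_n$ converge to a critical point. Moreover, $\mathbb E(\|F(x_n)\|^2\mathbf 1_E)$ is at most the right-hand side of (4.3).

*Proof.* Let $\tau$ be the first $n$ with $x_n\notin U$. Inequality (4.4) holds on $\{\tau>n\}$. Since $V\ge0$, the numbers $v_n=\mathbb E(V_n\mathbf 1_{\tau>n})$ satisfy (4.5), which gives the rate.

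By (3.6) and (4.5),
$$\mathbb E\sum_{n<\tau}\alpha_n\|A_n\|\le\sum_n\alpha_n\sqrt{10Lv_n}\le\frac CL\Big(\kappa^2\|F(x_0)\|+\frac{\kappa^4\sigma}{\sqrt m}\Big).$$
The martingale $\sum_{i<n\wedge\tau}\alpha_i\xi(x_i;\omega_i)$ is bounded in $L^2$, so it converges. By Doob's inequality, the expected supremum of its norm is at most
$$2\sigma\Big(\sum\alpha_i^2\Big)^{1/2}\le\frac{C\kappa^2\sigma}{L\sqrt m}.$$
These two estimates control $\sup_n\|x_{n\wedge\tau}-x_0\|$. Markov's inequality and $\|F(x_0)\|\le L\|x_0-x^*\|$ give the bound on $\mathbb P(E)$.

The same estimates show that $x_n$ converges almost surely on $E$. By the rate and Fatou's lemma, its limit is critical. ∎

In case (i), neither the radius of convergence nor the rate depends on $M$. Case (ii) is the Morse–Bott setting, which [15] treats for the deterministic saddle dynamics.

## 5. Conclusion and discussion

Uniform nondegeneracy of the Hessian gives saddle search a global theory comparable to that of strongly convex minimization. Two gradients per step suffice for linear convergence without noise and for an $O(1/n)$ rate with noise. With reusable samples, the leading statistical error is the same as if the unstable space were known. Without them, the cost of making the gradient small must grow polynomially in $\kappa$.

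We have not determined the sharp powers of $\kappa$. For exact gradients the exponent lies between $1$, which indefinite quadratics require [7], and $2$. For the noise term without sample reuse it lies between $1/2$ and $4$. The lower bound uses a large index and concerns the gradient norm, so better bounds may hold for index one or for the distance to $x^*$.

The algorithm also does not select an index. On a landscape with several critical points, every nondegenerate one attracts nearby iterates, so an index-selective method is still needed to enter the region of the desired saddle. We have not optimized the numerical constants or tested the method computationally.

## Appendix: Details for the proof

### Theorem 4.8

The chain function below is modeled on that of Carmon, Duchi, Hinder and Sidford [3]. Revealing its coordinates with small probability follows Arjevani et al. [2]. The coupling in Step 2 is what places the instance in the class (2.1).

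**Step 1: the chain.** Fix smooth, nonnegative, nondecreasing functions $s,\rho$ whose derivatives have compact support. Require that $s=0$ on $(-\infty,\frac12]$, that $s=1$ on $[1,\infty)$, and that $\rho'\ge2$ on $[-1,1]$. For $w\in\mathbb R^N$, with the convention $w_0=1$, set
$$\varphi(w)=-\sum_{j=1}^Ns(w_{j-1})\rho(w_j),\qquad \iota(w)=\max\{0\le j\le N:w_j>\tfrac12\}.$$
Then
$$\partial_j\varphi=-s(w_{j-1})\rho'(w_j)-s'(w_j)\rho(w_{j+1}),$$
where the last term is absent for $j=N$. The Hessian of $\varphi$ is tridiagonal. For an absolute constant $C_0\ge1$, we have:

- **(P1)** $|\varphi|\le C_0N$, $|\partial_j\varphi|\le C_0$ and $\|\nabla^2\varphi\|\le C_0$.
- **(P2)** $\partial_j\varphi(w)=0$ for $j\ge\iota(w)+2$.
- **(P3)** If $w_N<1$, then $w_j+\partial_j\varphi(w)\le-1$ for some $j$.

For (P3), take the first $j$ with $w_j<1$. Then $s(w_{j-1})=1$, so $w_j+\partial_j\varphi\le w_j-\rho'(w_j)\le-1$.

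**Step 2: the objective.** Let $C_1=1+2C_0$. By rescaling $f$ and $x$, we may assume that $L=2C_1$ and $\varepsilon=\frac12$. Put
$$N=\lfloor\sqrt\kappa/(2C_1)\rfloor,\qquad a=1/N .$$
Write $x=(p_1,\dots,p_N,q_1,\dots,q_N)$, with blocks in $\mathbb R^{d_0}$. Draw $2N$ independent uniform unit vectors $u_j,v_j\in\mathbb R^{d_0}$. Define
$$(Tx)_j=\langle u_j,p_j\rangle-a\langle v_j,q_j\rangle,\qquad Q=\operatorname{diag}(I,-a^2I),$$
$$f(x)=\tfrac12x^\top Qx+\vartheta(x)\varphi(Tx),\qquad \vartheta(x)=1-s\big(\|x\|/(2R)\big).$$
The cutoff $\vartheta$ equals $1$ for $\|x\|\le R$ and $0$ for $\|x\|\ge2R$.

The contributions of $p$ and $q$ cancel in $TQ^{-1}T^\top$, so this matrix is zero. Consequently, for every matrix $W$,
$$(Q+T^\top WT)^{-1}=Q^{-1}-Q^{-1}T^\top WTQ^{-1}.$$
We have $\|T\|^2\le2$ and $\|Q^{-1}T^\top\|^2\le2/a^2$. If $\|W\|\le C_0$, the singular values of $Q+T^\top WT$ therefore lie in $[a^2/C_1,C_1]$.

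The Hessian of $f$ has this form, with $W=\vartheta\nabla^2\varphi$, up to an error $O(\sqrt N/R+N/R^2)$. For $R$ large, depending only on $N$, its eigenvalues have modulus in
$$[a^2/(2C_1),\,2C_1]\subset[\mu,L].$$
Its index is constant by continuity, so (2.1) holds. Increasing $R$, we also ensure that $\|F(x)\|\ge1$ for $\|x\|\ge R$. By (P2), $\|F(0)\|\le\sqrt2C_0$.

**Step 3: the noise.** With $\varphi$ and its derivatives evaluated at $w=Tx$,
$$F(x)=Qx+\varphi\nabla\vartheta+\vartheta\cdot\big((\partial_j\varphi\;u_j)_{j},\ (-a\,\partial_j\varphi\;v_j)_{j}\big). \tag{A.1}$$
Let $\beta=2C_0^2/\sigma^2$, which is at most $1$ if $C$ is large enough. A sample consists of independent Bernoulli variables $b,b'$ with means $\beta$ and $\beta/N$.

To form $g$, make two changes in the last term of (A.1). Multiply the block containing $u_{\iota(w)+1}$, if there is one, by $b/\beta$. Multiply all blocks containing a vector $v_j$ by $Nb'/\beta$. This estimator is unbiased, and its variance is at most
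$$\frac{C_0^2}\beta+a^2NC_0^2\,\frac N\beta=\sigma^2 .$$

For $c$ small enough, $n\le N/(20\beta)$. Let $\nu_t=b_1+\dots+b_t$. By Markov's inequality, with probability at least $9/10$,
$$\nu_n<N\qquad\text{and}\qquad b'_1=\dots=b'_n=0 . \tag{A.2}$$
Fix samples satisfying (A.2), and fix the algorithm's random seed.

**Step 4: the hidden directions.** We use the following fact. Let $e$ be uniform on the unit sphere of $\mathbb R^{d_0}$. Let $z_1,\dots,z_r$, with $r\le n+1$, be such that each $z_t$ is a function of the products $\langle e,z_i\rangle$ for $i<t$. Then the projection $\Pi$ onto their span satisfies
$$\mathbb E\|\Pi e\|^2\le\frac{n+1}{d_0-n}. \tag{A.3}$$
Indeed, given the first $t-1$ products, the component of $e$ orthogonal to $z_1,\dots,z_{t-1}$ has norm at most one. Its law is rotation invariant in a space of dimension at least $d_0-n$. Each new Gram–Schmidt direction thus contributes at most $1/(d_0-n)$.

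Consider an auxiliary run of the algorithm. In its $t$-th response, we delete from the last term of (A.1) all blocks containing a $v_j$, or a $u_j$ with $j>\nu_t$. Denote its queries by $x^1,\dots,x^n$ and its output by $x^{n+1}$.

Condition on all the hidden vectors but one. If the remaining vector is $v_j$, the responses depend on it only through the products $\langle v_j,q_j^t\rangle$. If it is $u_j$, the responses at times with $\nu_t<j$ depend on it only through the products $\langle u_j,p_j^t\rangle$. Hence (A.3) applies to $v_j$ with all the blocks $q_j^t$. It also applies to $u_j$ with those blocks $p_j^t$ for which $\nu_{t-1}<j$.

Take $d_0$ so large that, with probability at least $9/10$, all $2N$ projections have norm at most $1/(16R)$. On this event, whenever $t\le n+1$ and $\|x^t\|\le2R$,
$$|\langle v_j,q_j^t\rangle|\le\tfrac18\quad\text{for all }j,\qquad |\langle u_j,p_j^t\rangle|\le\tfrac18\quad\text{for }j>\nu_{t-1}. \tag{A.4}$$

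For such a query, $\iota(Tx^t)\le\nu_{t-1}$. By (P2) and (A.2), the deleted blocks are already zero in the true response. If $\|x^t\|>2R$, both responses equal $Qx^t$. By induction, the true run and the auxiliary run coincide.

**Step 5: the output.** Let $x=x^{n+1}$. If $\|x\|\ge R$, then $\|F(x)\|\ge1$. Otherwise, (A.2) and (A.4) show that $w=Tx$ has $w_N\le\frac14$. For the index $j$ given by (P3),
$$\langle u_j,\nabla_{p_j}f(x)\rangle=w_j+\partial_j\varphi(w)+a\langle v_j,q_j\rangle\le-\tfrac78 .$$
In both cases $\|F(x)\|>\varepsilon$. The two events used have joint probability at least $4/5$. ∎
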